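# A TWO-POINT PROOF OF THE MULTIPLIER RULE IN STOCHASTIC NON-LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Hanson [1, Theorem 1] extended the Kuhn–Tucker conditions [2] to the minimisation of an expected value, with some constraints imposed on average and others at every value of the data. This note gives a short proof of that theorem. The activity is a function of the data, and the constraint condition is linear independence of the gradients of the binding constraints. The wording of [1] leaves room for other readings on both points, and we show by examples that the theorem is false under them.

The proof in [1], which follows Berkovitz [3], introduces slack variables, quotes the multiplier rule of the calculus of variations [4], and finds the signs of the multipliers by a further variation. Two later methods apply to problems of this kind. One separates convex sets in a function space and must then deal with singular multipliers; see Rockafellar and Wets [5] and the introduction of Dmitruk and Osmolovskii [6]. The other applies the finite-dimensional multiplier rule to every finite packet of needle variations and extracts a common multiplier by compactness [7].

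The proof below needs no earlier multiplier rule, no separation or implicit function theorem, and no limit of multipliers. We vary the activity near two values of the data, one fixed and one arbitrary. The mean value theorem and linear algebra give multipliers for this pair, with their signs. The equation at the fixed value already determines the multiplier of the averaged constraints, so the same multiplier serves for every pair.

Varying at two points is the classical device for the isoperimetric problem [8, §12]. That linear algebra suffices for finitely many inequality constraints with independent gradients is shown by Brezhneva, Tret'yakov and Wright [9]. Our essential points are a form of the closure in measure of Dubovitskii and Milyutin (see [6]). The contribution here is to combine these ideas so that the infinitely many pointwise constraints need no further theory. For completeness we also record sufficiency and duality for convex problems, the latter with a corrected dual constraint.

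## 2. Statement of the problem

Let the data $y$ have a probability density $\psi$ on a measurable set $Y\subset E_m$, and write $\mathscr E f=\int f\psi\,dy$. Let $\phi$, $g$, $h$ take values in $E_1$, $E_r$, $E_s$. We assume that they and their gradients $\phi_x,g_x,h_x$ are continuous on a relatively open set $D\subset E_n\times Y$. Superscripts denote components.

An *activity* is a measurable function $x(y)$, with graph in $D$, along which $\phi$ and $g$ have finite expectations. The problem is to

$$\text{minimise}\quad \mathscr E\phi(x(y),y) \tag{1}$$

$$\text{subject to}\quad \mathscr E g(x(y),y)\ge 0 \tag{2}$$

$$\text{and}\quad h(x(y),y)\ge 0\quad\text{for } y\in Y. \tag{3}$$

The class of competing functions is not specified in [1]. We allow any class that is preserved when $x(y)$ is replaced by $x(y)+V(x(y),y)$, where $V$ is smooth with compact support. Thus the measurable, bounded measurable, piecewise continuous, continuous and $C^k$ classes are treated together.

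Given a solution $x$, put $z(y)=(x(y),y)$, and index the binding constraints by

$$J=\{j:\mathscr E g^j(z(y))=0\},\qquad K(y)=\{k:h^k(z(y))=0\}.$$

Call $c\in Y$ *essential* if every ball about $z(c)$ contains $z(y)$ with positive probability. The data are essential with probability one, since the open balls of probability zero have a union that is covered by countably many of them.

The constraint condition of [1] says that the gradients of the vanishing constraints number at most $n$ and have maximum rank, that is, they are linearly independent. For (2) we take "vanishing" to mean $j\in J$. This is the sense required in [1] when $\lambda^j=0$ is deduced from $\mathscr E\lambda^jg^j=0$ for the other components. We need only the following part of the condition.

**(A)** For each $y$, the vectors $h^k_x(z(y))$, $k\in K(y)$, are linearly independent.

**(B)** For one essential point $a$, the vectors $g^j_x(z(a))$, $j\in J$, and $h^k_x(z(a))$, $k\in K(a)$, are together linearly independent.

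The other assumptions of [1], namely second derivatives, smoothness of $\psi$, and the order condition on the constraint boundary, are not needed.

## 3. Necessary and sufficient conditions

**THEOREM 1.** *Let $x$ be a solution of (1), (2), (3) satisfying (A) and (B). Then there are a constant vector $\lambda\le0$ in $E_r$ and a function $\mu(y)\le0$ with values in $E_s$ such that, along $x=x(y)$,*

$$\phi_x(x,y)\psi(y)+\lambda g_x(x,y)\psi(y)+\mu(y)h_x(x,y)=0, \tag{4}$$

$$\mathscr E\lambda g(x,y)=0, \tag{5}$$

$$\mu(y)h(x,y)=0. \tag{6}$$

*Equation (6) holds everywhere and (4) almost everywhere. If $x$ and $\psi$ are continuous and $Y$ lies in the closure of its interior, then (4) holds everywhere.*

**PROOF.** Take any essential point $b\ne a$ and let $F=\{a,b\}$. For $v=(v_a,v_b)\in E_n\times E_n$ define the linear forms

$$\Phi(v)=\sum_{c\in F}\phi_x(z(c))v_c,\qquad G^j(v)=\sum_{c\in F}g^j_x(z(c))v_c,\qquad H^k_c(v)=h^k_x(z(c))v_c,$$

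where $j\in J$, $c\in F$ and $k\in K(c)$. We first show that

$$\text{no } v \text{ makes } \Phi \text{ negative and all the } G^j,\ H^k_c \text{ positive.} \tag{7}$$

Suppose that $v$ does. Choose $\varepsilon>0$ with $2\varepsilon$ less than $-\Phi(v)$ and every $G^j(v)$. By continuity there are disjoint open balls $B_c$ about the two points $z(c)$ such that $B_c\cap(E_n\times Y)$ lies in $D$, and on this set

(i) $h^k_xv_c>0$ for $k\in K(c)$, and $h^k>0$ for $k\notin K(c)$;

(ii) $f_xv_c$ is within $\varepsilon$ of $f_x(z(c))v_c$ for $f=\phi,g^1,\dots,g^r$.

As $c$ is essential, there is a smooth $p_c\ge0$ with compact support in $B_c$ and $\mathscr Ep_c(z(y))=1$. Put

$$x^*(y)=x(y)+t\sum_{c\in F}p_c(z(y))\,v_c .$$

If $t>0$ is small enough, each point $z(y)$ that moves at all travels along a segment inside one $B_c$, in the direction $v_c$. By (i), each $h^k$ either increases or stays positive on that segment, so $x^*$ satisfies (3). Applying the mean value theorem on the segment and taking expectations, we get from (ii)

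$$\Big|\mathscr Ef(x^*(y),y)-\mathscr Ef(x(y),y)-t\sum_{c\in F}f_x(z(c))v_c\Big|\le2\varepsilon t$$

for $f=\phi,g^1,\dots,g^r$. So $\mathscr E\phi$ decreases, $\mathscr Eg^j$ increases for $j\in J$, and the other $\mathscr Eg^j$ remain positive for small $t$. This contradicts the optimality of $x$ and proves (7).

The forms $G^j$, $H^k_c$ are linearly independent. Indeed, if a combination of them vanishes, then setting $v_b=0$ and using (B) shows that the $G^j$ and $H_a^k$ have zero coefficients. By (A), so do the $H_b^k$.

Independent linear forms can be given arbitrary values simultaneously. By (7), therefore, $\Phi$ is not independent of the others, and we have an identity

$$\Phi+\sum_{j\in J}\lambda^jG^j+\sum_{c\in F}\sum_{k\in K(c)}\nu_c^kH^k_c=0. \tag{8}$$

No $\lambda^j$ or $\nu^k_c$ is positive. Otherwise we could give its form the value $1$ and the remaining $G^j,H^k_c$ small positive values, and (8) would make $\Phi$ negative, contrary to (7).

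Set $\lambda^j=0$ for $j\notin J$ and $\nu^k_c=0$ for $k\notin K(c)$. The coefficient of $v_c$ in (8) is

$$\phi_x(z(c))+\lambda g_x(z(c))+\nu_ch_x(z(c))=0,\qquad c=a,b. \tag{9}$$

By (B), the equation for $c=a$ determines $\lambda$ and $\nu_a$. *They are therefore the same for every choice of $b$.* Hence (9) holds at all essential points with a single $\lambda$.

Put $\mu(y)=\psi(y)\nu_y$ at essential points and $\mu(y)=0$ elsewhere. Only binding constraints have non-zero multipliers, which gives (5) and (6). Equation (4) holds wherever $y$ is essential or $\psi(y)=0$, and so almost everywhere. Under the last hypothesis of the theorem, every point with $\psi(y)>0$ is essential, because its neighbourhoods have positive probability and $z$ is continuous. ∎

**Remark 1.** Equation (4) also holds everywhere for continuous $\psi$ and piecewise continuous $x$, provided each $x(y)$ is the limit of $x$ along an open subset of $Y$ having $y$ in its closure. The reason is again that every point with $\psi(y)>0$ is essential. In all cases $\mu$ is measurable, since by (A) it is obtained from (4) by Cramer's rule on each of the finitely many measurable sets of essential points where $K(y)$ is constant. The proof uses only that $x$ is a local minimum for the uniform distance.

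**Remark 2.** The same proof covers every solution satisfying (A) that is *normal* in the sense of the calculus of variations. Let $N(y)$ be the space of vectors $\rho\in E_r$, zero outside $J$, for which $\rho g_x(z(y))$ lies in the span of the $h^k_x(z(y))$, $k\in K(y)$. Given (A), condition (B) says that $N(a)=\{0\}$. Normality asks only that the intersection of the $N(y)$ over all essential $y$ be zero.

By dimension, finitely many of these spaces, say $N(a_1),\dots,N(a_q)$, then have zero intersection. Take $F=\{a_1,\dots,a_q\}\cup\{b\}$ and replace $2\varepsilon$ by $|F|\varepsilon$. Condition (B) was used twice: for the coefficients of the $G^j$ in a vanishing combination, and for the difference of two values of $\lambda$. Both vectors lie in every $N(a_i)$, so both are still zero.

**Remark 3.** The two other readings of [1] mentioned in the introduction make the theorem false. Take $Y=[-1,1]$, $\psi=\tfrac12$, $n=1$ and $h=1$, so that (6) forces $\mu=0$.

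First suppose that $x$ may not depend on $y$. For $\phi=(x-y)^2$ and $g=1$ the solution is $x=0$, and (4) fails at every $y\ne0$.

Next suppose that the rank condition refers to the pointwise zeros of $g^j(x,y)$, rather than to the binding constraints in (2). Let

$$\phi=xy,\qquad g^1=x-y,\qquad g^2=e^y-e^x+1-\sinh1 .$$

The functions $g^1,g^2$ have no common zero and their $x$-derivatives never vanish. So the rank condition, read in this way, and the order condition of [1] both hold. Since $\mathscr E(g^1+g^2)=\mathscr E(1+x-e^x)$, every feasible activity is zero almost everywhere. The activity $x=0$ is feasible and hence optimal. But (4) becomes $y+\lambda^1-\lambda^2=0$, which holds for at most one $y$. This reading still implies (A), so by Remark 2 the conclusion can fail under it only at abnormal solutions.

The converse of Theorem 1 for convex problems is proved essentially as in [1].

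**THEOREM 2.** *Suppose that for each $y$ the section $\{x:(x,y)\in D\}$ is convex, $\phi$ is convex in $x$, and $g$ and $h$ are concave in $x$. Then a feasible activity is optimal if, for some $\lambda\le0$ and $\mu\le0$, it satisfies (5) and, almost everywhere, (4) and (6).*

**PROOF.** Put $L=\phi\psi+\lambda g\psi+\mu h$. For almost every $y$ this is convex in its first argument and, by (4), stationary at $x(y)$. So for any feasible $x^*$,

$$L(x(y),y)\le L(x^*(y),y)\le\big[\phi(x^*(y),y)+\lambda g(x^*(y),y)\big]\psi(y).$$

Integrating and using (2) gives

$$\int L(x(y),y)\,dy\le\mathscr E\phi(x^*(y),y). \tag{10}$$

By (5) and (6), the left side is $\mathscr E\phi(x(y),y)$. ∎

## 4. Duality

The dual problem is to maximise $\int L(x(y),y)\,dy$ over activities $x$ and multipliers $\lambda\le0$, $\mu\le0$ such that $\mu(y)h(x(y),y)$ is integrable and (4) holds almost everywhere.

**THEOREM 3.** *Under the convexity assumptions of Theorem 2, let $x_0$ be a solution of (1), (2), (3) satisfying (A) and (B). Then $x_0$, with the multipliers of Theorem 1, solves the dual problem, and the two optimal values agree.*

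**PROOF.** The derivation of (10) used neither the feasibility of $x$ nor (5) and (6). Taking $x^*=x_0$ therefore bounds every dual value by $\mathscr E\phi(x_0(y),y)$. By (4), (5) and (6), the activity $x_0$ with its multipliers is dual feasible and attains this bound. ∎

In [1] the dual constraint is only the integral of (4). This is too weak when activities depend on $y$. With $Y$ and $\psi$ as in Remark 3, take $\phi=x^2$ and $g=h=1$. Then $x(y)=y$, $\lambda=\mu=0$ satisfies the integrated constraint and has value $\tfrac13$, whereas the primal minimum is $0$.

## References

[1] Hanson, M. A., Stochastic non-linear programming, J. Austral. Math. Soc. 4 (1964) 347–353.

[2] Kuhn, H. W. and Tucker, A. W., Nonlinear programming, Proc. Second Berkeley Symp. on Math. Stat. and Prob., Univ. Calif. Press 1951, 481–492.

[3] Berkovitz, L. D., Variational methods in problems of control and programming, J. Math. Anal. Appl. 3 (1961) 145–169.

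[4] Bliss, G. A., Lectures on the Calculus of Variations, University of Chicago Press 1946.

[5] Rockafellar, R. T. and Wets, R. J.-B., Stochastic convex programming: singular multipliers and extended duality, Pacific J. Math. 62 (1976) 507–522.

[6] Dmitruk, A. V. and Osmolovskii, N. P., Local minimum principle for an optimal control problem with a nonregular mixed constraint, arXiv:2202.01707 (2022).

[7] Dmitruk, A. V. and Osmolovskii, N. P., On the proof of Pontryagin's maximum principle by means of needle variations, arXiv:1412.2363 (2014).

[8] Gelfand, I. M. and Fomin, S. V., Calculus of Variations, Prentice-Hall 1963.

[9] Brezhneva, O. A., Tret'yakov, A. A. and Wright, S. E., A simple and elementary proof of the Karush–Kuhn–Tucker theorem for inequality-constrained optimization, Optim. Lett. 3 (2009) 7–10.
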